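# A short proof of the risk–complexity theorem for non-degenerate scenario optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** In scenario optimization, a decision is computed from independent and identically distributed observations. Its risk is the probability that it fails on a new observation, and its complexity is the number of observations whose removal changes it. Garatti and Campi proved that, for consistent and non-degenerate decision rules, the risk lies with high confidence in an interval determined by the complexity. Their proof passes through an infinite-dimensional moment problem and its dual. We give an elementary proof, about one page long, with the same assumptions, interval and confidence. We compute in two ways the probability that enlarging the sample leaves the decision unchanged. This gives an identity that is symmetric in the two sample sizes, and one choice of test function turns it into the theorem. With one equality weakened to an inequality, the same computation recovers the known one-sided bound for consistent rules that may be degenerate and for preferent compression functions.

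**Keywords** Scenario approach · Risk and complexity · Exchangeability · Sample compression

**Mathematics Subject Classification** 90C15 · 90C25 · 62G15

## 1 Introduction

The scenario approach replaces an uncertain constraint with finitely many observed instances of it. In the convex case, one solves

$$
\min_{x\in\mathcal X}\ c^Tx\qquad\text{subject to}\quad x\in\mathcal X_{\delta_i},\quad i=1,\dots,m, \tag{1}
$$

where $\mathcal X$ and the sets $\mathcal X_\delta$ are convex subsets of $\mathbb R^d$. The scenarios $\delta_1,\delta_2,\dots$ are drawn independently from a probability space $(\Delta,\mathcal F,\mathbb P)$, about which nothing is assumed. We write $\Pr$ and $\mathbb E$ for probability and expectation over this sequence, and $x_m^*$ for the solution of (1). The user has $m=N$ scenarios; other sample sizes appear only in the analysis.

### 1.1 Risk and complexity

The quantity of interest is the following.

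**Definition 1** (*risk*) The risk of $x\in\mathcal X$ is $V(x)=\mathbb P\{\delta: x\notin\mathcal X_\delta\}$. □

Since $\mathbb P$ is unknown, the risk has to be judged from something observable.

**Definition 2** (*complexity*) A constraint of (1) is *of support* if deleting it alone changes the solution. The complexity $s_m^*$ is the number of such constraints. □

Garatti and Campi [11] showed that, when (1) has a unique solution and is non-degenerate at every sample size,

$$
\Pr\{\underline\epsilon(s_N^*)\le V(x_N^*)\le\overline\epsilon(s_N^*)\}\ge1-\beta, \tag{2}
$$

where the functions $\underline\epsilon$ and $\overline\epsilon$ depend only on $N$ and $\beta$. They obtained (2) from a theorem on abstract decision rules, [11, Theorem 2]. That theorem is the subject of this paper.

### 1.2 Previous results and the approach of this paper

Risk bounds in terms of the dimension $d$ were given in [4, 5], and upper bounds in terms of the observed complexity in [6]. After the two-sided result of [11], the theory was extended to compression functions [7] and to degenerate problems [12]. The interval in (2) remains a building block of current work such as [8]. For the one-sided bound of [7], Paccagnan and Tirlea [14] recently found a proof without duality.

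Our approach is to compare two sample sizes directly. Put $Y_m=(s_m^*,\,1-V(x_m^*))$ and, with $0^0=1$,

$$
p_m(k,t)=\begin{cases}\binom mk t^{m-k},&0\le k\le m,\\[2pt] 0,&k>m.\end{cases} \tag{3}
$$

Under the assumptions of [11], we show that for all $m,n\ge0$ and every measurable $h\ge0$,

$$
\mathbb E\big[p_n(Y_m)\,h(Y_m)\big]=\mathbb E\big[p_m(Y_n)\,h(Y_n)\big]. \tag{4}
$$

As an illustration, minimize $x\in[0,1]$ subject to $x\ge\delta_i$, with $\delta_i$ uniform on $[0,1]$. For $m\ge1$ the complexity is $1$, and $1-V(x_m^*)$ has density $mt^{m-1}$. So for $m,n\geq1$ both sides of (4) equal $\int_0^1 mn\,t^{m+n-2}h(1,t)\,\mathrm dt$.

The interval in (2) misses the risk only where $p_N<\beta q$, with $q$ a certain average of the functions $p_i$. Taking $h=1/q$ on this set and $h=0$ elsewhere, one obtains (2) from (4) in one line.

### 1.3 Structure of the paper

Section 2 compares the argument with earlier ones and records what it borrows. Section 3 states the theorem for convex problems. Section 4 states it for general decision rules and adds a one-sided variant. Proofs are in Sect. 5, and Sect. 6 concludes.

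## 2 Comparison with other proofs

All three theorems below are known. The contribution is their proof.

*The original proof.* The argument in [11, Sect. 6.1] introduces a measure $F_k$ for each $k$, describing samples of size $k$ made entirely of support elements. It represents the law of complexity and risk through these measures and derives moment conditions on them. It then minimizes the confidence over all sequences of measures that meet the conditions, by truncating the problem, passing to the dual and exhibiting a feasible point.

The proof below needs no auxiliary measures, moment conditions or optimization problem. It does keep the weights of [11], which are the dual multipliers there up to scaling and are already visible in the statement of the theorem. Our display (12) does the job of their weak duality inequality.

*The proof of Paccagnan and Tirlea.* The simplest earlier proof that we know for a bound of this family is in [14, Sect. 4.1], and it concerns the upper bound only. It splits the failure event by the size and position of the compressed set. It then arranges the resulting probabilities in a triangular array and combines an inequality along the rows with a recursive inequality along the columns. Distributions with atoms are treated separately.

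Here there is no array and no recursion, since each sample size is compared with $N$ in one step. Moreover, (4) is an equality, so it also applies to sample sizes above $N$, which are the ones that produce the lower bound. Both sides of (2) are therefore proved at once, with or without atoms. To allow a comparison on the same statement, Sect. 4.1 also derives the bound treated in [14].

*Sources of the ingredients.* Computing the probability of "no change" in two ways is an old idea. It underlies Efron's identity for random convex hulls [9], Buchta's extension to higher moments [1], and the sampling lemma of Gärtner and Welzl [13].

The closest work is by Calafiore. Our display (11) is [2, Theorem 4.1] when the test function depends only on the complexity. It is [3, Eq. (8)] when the test function depends only on the risk and $n=m+1$. The joint version can also be recovered from the measures $F_k$ of [11]. What we add is the symmetric form (4) and the test function that reads the two-sided theorem off it.

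Lemma 1 is essentially [2, Proposition 5.2] and is implicit in [11]. The normalization and the separating value $k/N$ used in Lemma 3 come from [7, 10]. All three lemmas are proved here, and the proof of Theorem 2 relies on none of these references.

## 3 Main result

The assumptions on (1) are those of [11].

**Assumption 1** (*existence and uniqueness*) For every $m\ge0$ and all values of the scenarios, (1) has a minimizer. Ties are resolved to a single point by minimizing, in turn, a fixed list of further convex functions. □

**Assumption 2** (*non-degeneracy*) For every $m$, with probability 1, problem (1) restricted to its support constraints has solution $x_m^*$. □

**Theorem 1** ([11, Theorem 1]) *Let $N>d$ and $\beta\in(0,1)$. For $k=0,\dots,d$, the equation*

$$
\binom Nk t^{N-k}-\frac{\beta}{2N}\sum_{i=k}^{N-1}\binom ik t^{i-k}-\frac{\beta}{6N}\sum_{i=N+1}^{4N}\binom ik t^{i-k}=0 \tag{5}
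$$

*has exactly two solutions $\underline t(k)<\overline t(k)$ in $[0,\infty)$. Put*

$$
\underline\epsilon(k)=\max\{0,1-\overline t(k)\},\qquad \overline\epsilon(k)=1-\underline t(k). \tag{6}
$$

*Under Assumptions 1 and 2, inequality (2) holds for every $\Delta$ and $\mathbb P$.*

*Proof* See Sect. 5.2. □

## 4 Scenario-based decision problems

We now drop convexity and optimization. Let $\mathcal Z$ be any set of decisions, and let each scenario $\delta$ determine a subset $\mathcal Z_\delta\subseteq\mathcal Z$. The risk of $z\in\mathcal Z$ is $V(z)=\mathbb P\{\delta:z\notin\mathcal Z_\delta\}$.

A *decision rule* is a family of maps $M_m:\Delta^m\to\mathcal Z$, $m\ge0$, each invariant under permutations of its arguments. For a finite set $I$ of indices, $z_I$ denotes the decision computed from $(\delta_i)_{i\in I}$. With $[m]=\{1,\dots,m\}$ and $[0]=\emptyset$, put

$$
z_m^*=z_{[m]},\qquad S_m=\{i\in[m]: z_{[m]\setminus\{i\}}\ne z_m^*\},\qquad s_m^*=|S_m|.
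$$

Thus $S_m$ indexes the support elements and $s_m^*$ is the complexity. As in [11], measurability is taken for granted. It is needed only for the events $\{z_I\in\mathcal Z_{\delta_j}\}$ with $j\notin I$ and $\{z_I=z_J\}$ with $I\subseteq J$.

**Assumption 3** (*consistency*) For all finite $I\subseteq J$ and all values of the scenarios,

$$
z_I=z_J\quad\Longleftrightarrow\quad z_I\in\mathcal Z_{\delta_j}\ \text{ for all } j\in J\setminus I. \tag{7}
$$

□

This restates [11, Assumption 3]. Its part (i) is permutation invariance, and its parts (ii) and (iii) are the implications $\Leftarrow$ and $\Rightarrow$. A decision need not satisfy the scenarios from which it was computed.

**Assumption 4** (*non-degeneracy*) For every $m$, $z_{S_m}=z_m^*$ with probability 1. □

**Theorem 2** ([11, Theorem 2]) *Let $N\ge1$ and $\beta\in(0,1)$. For $k=0,\dots,N-1$, Eq. (5) has exactly two solutions $\underline t(k)<\overline t(k)$ in $[0,\infty)$. For $k=N$, where the first sum is empty, it has exactly one, $\overline t(N)$, and we set $\underline t(N)=0$. Define $\underline\epsilon$ and $\overline\epsilon$ by (6). Under Assumptions 3 and 4, for every $\Delta$ and $\mathbb P$,*

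$$
\Pr\{\underline\epsilon(s_N^*)\le V(z_N^*)\le\overline\epsilon(s_N^*)\}\ge1-\beta. \tag{8}
$$

*Proof* See Sect. 5.1. □

### 4.1 A one-sided bound without non-degeneracy

This subsection is not needed for Theorems 1 and 2. It shows what the method gives under a weaker hypothesis, with complexity measured by

$$
\sigma_m=\min\{|I|: I\subseteq[m],\ z_I=z_m^*\}.
$$

**Assumption 5** (*weak consistency*) Whenever $I\subseteq J$ and $z_I=z_J$, we have $z_K=z_J$ for all $I\subseteq K\subseteq J$, and $z_I\in\mathcal Z_{\delta_j}$ for all $j\in J\setminus I$. □

**Theorem 3** (cf. [7, 12]) *Let $N\ge1$ and $\beta\in(0,1)$. For $k=0,\dots,N-1$, the equation*

$$
\binom Nk t^{N-k}-\frac\beta N\sum_{i=k}^{N-1}\binom ik t^{i-k}=0 \tag{9}
$$

*has exactly one solution $t(k)$ in $(0,1)$. Set $t(N)=0$. Under Assumption 5, for every $\Delta$ and $\mathbb P$,*

$$
\Pr\{V(z_N^*)>1-t(\sigma_N)\}\le\beta .
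$$

*Proof* See Sect. 5.3. □

Assumption 3 implies Assumption 5, by (10) below. Hence Theorem 3 covers the consistent, possibly degenerate, rules of [12].

It also covers [7, Theorem 4], the bound reproved in [14]. There, a map $\mathsf c$ selects a sub-multiset of each finite multiset $U$. It is *preferent* if $\mathsf c(U)\subseteq U'\subseteq U$ implies $\mathsf c(U')=\mathsf c(U)$. Let $U_I$ be the multiset of scenarios indexed by $I$, and put

$$
z_I=\mathsf c(U_I),\qquad \mathcal Z_\delta=\{z:\mathsf c(z\cup\{\delta\})=z\},
$$

where unions add multiplicities. Then $V(z_N^*)$ is the probability of change of compression.

If $I\subseteq J$ and $z_I=z_J$, then $z_J\subseteq U_I$. So for $K$ and $j$ as in Assumption 5, both $U_K$ and $z_J\cup\{\delta_j\}$ lie between $\mathsf c(U_J)$ and $U_J$, and the assumption follows from preference. The same inclusion gives $\sigma_N\ge|z_N^*|$, and equality holds because $\mathsf c(\mathsf c(U))=\mathsf c(U)$.

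## 5 Proofs

We begin with Theorem 2, of which Theorem 1 is a special case.

### 5.1 Proof of Theorem 2

Let $T_m=1-V(z_m^*)$ and $Y_m=(s_m^*,T_m)$. The right-hand side of (7) remains true when $J$ shrinks, so

$$
I\subseteq K\subseteq J\ \text{ and }\ z_I=z_J\quad\Longrightarrow\quad z_K=z_J. \tag{10}
$$

**Lemma 1** *Let $m\le n$. With probability 1, $z_m^*=z_n^*$ holds if and only if $S_n\subseteq[m]$, and in that case $S_m=S_n$.*

*Proof* Suppose $I\subseteq[n]$ and $z_I=z_n^*$. By (10) with $K=[n]\setminus\{i\}$, no $i\in[n]\setminus I$ belongs to $S_n$. Together with Assumption 4, this shows that $S_n$ is almost surely the least subset of $[n]$, under inclusion, that yields $z_n^*$. The same holds with $m$ in place of $n$.

If $z_m^*=z_n^*$, then $S_m$ yields $z_n^*$, so $S_n\subseteq S_m\subseteq[m]$. Since $S_n$ yields $z_m^*$, also $S_m\subseteq S_n$. Conversely, if $S_n\subseteq[m]$, then (10) applied to $S_n\subseteq[m]\subseteq[n]$ gives $z_m^*=z_n^*$. □

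**Lemma 2** *Identity (4) holds for all $m,n\ge0$ and every measurable $h\ge0$.*

*Proof* By symmetry we may take $m\le n$. Let $A=\{z_m^*=z_n^*\}$. For every measurable $g\ge0$,

$$
\mathbb E\big[g(Y_m)\,T_m^{\,n-m}\big]
=\mathbb E\big[g(Y_m)\mathbf 1_A\big]
=\mathbb E\big[g(Y_n)\mathbf 1_A\big]
=\mathbb E\left[g(Y_n)\,\frac{\binom m{s_n^*}}{\binom n{s_n^*}}\right]. \tag{11}
$$

The three equalities are justified in order.

1. By (7), $A$ occurs exactly when $z_m^*\in\mathcal Z_{\delta_j}$ for $j=m+1,\dots,n$. Given $\delta_1,\dots,\delta_m$, this has probability $T_m^{\,n-m}$.
2. By Lemma 1, $Y_m=Y_n$ almost surely on $A$.
3. By Lemma 1, $A=\{S_n\subseteq[m]\}$ up to a null set. Permuting $\delta_1,\dots,\delta_n$ preserves their joint law, leaves $Y_n$ unchanged and relabels $S_n$. Hence, given $Y_n$, the set $S_n$ is uniform among the $\binom n{s_n^*}$ subsets of $[n]$ of size $s_n^*$. Of these, $\binom m{s_n^*}$ lie in $[m]$.

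Now take $g(k,t)=\binom nk t^{m-k}h(k,t)$ for $k\le m$, and $g(k,t)=0$ for $k>m$. The two ends of (11) become the two sides of (4). □

Let $w_i=1/(2N)$ for $0\le i<N$, let $w_N=0$, and let $w_i=1/(6N)$ for $N<i\le4N$. These weights sum to 1. With $q=\sum_{i=0}^{4N}w_ip_i$, Eq. (5) reads $p_N(k,t)=\beta q(k,t)$.

Let $B=\{(k,t):p_N(k,t)<\beta q(k,t)\}$, and note that $q>0$ on $B$. Define $h=1/q$ on $B$ and $h=0$ elsewhere. Then $qh=\mathbf 1_B$ and $p_Nh\le\beta$, so Lemma 2 gives

$$
\Pr\{Y_N\in B\}=\sum_i w_i\,\mathbb E\big[p_i(Y_N)h(Y_N)\big]=\sum_i w_i\,\mathbb E\big[p_N(Y_i)h(Y_i)\big]\le\beta. \tag{12}
$$

It remains to describe $B$.

**Lemma 3** *Equation (5) has the number of solutions stated in Theorem 2. For $0\le k\le N$, every $t\ge0$ outside $[\underline t(k),\overline t(k)]$ satisfies $(k,t)\in B$.*

*Proof* If $k=N$, then $p_N=1$, while $q(N,t)$ increases strictly from $0$ to $\infty$. Both claims follow.

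Let $k<N$. At $t=0$ we have $p_N=0<\beta w_k=\beta q$. For $t>0$, the ratio $r(t)=q(k,t)/p_N(k,t)$ is a nonnegative combination of integer powers of $t$, in which $t^{-1}$ and $t$ have positive coefficients. It is therefore strictly convex and tends to $\infty$ at both ends of $(0,\infty)$.

At $t=1-k/N$ and for $i>k$,

$$
\frac{p_i(k,t)}{p_{i-1}(k,t)}=\frac{1-k/N}{1-k/i},
$$

which is at least 1 for $i\le N$ and at most 1 for $i>N$. So $p_N$ is the largest of the $p_i$ at this point, and $r(1-k/N)\le1<1/\beta$. Hence $r$ equals $1/\beta$ at exactly two points and exceeds $1/\beta$ outside the interval between them. □

If $Y_N\notin B$, Lemma 3 gives $\underline t(s_N^*)\le1-V(z_N^*)\le\overline t(s_N^*)$. Since also $V(z_N^*)\ge0$, the event in (8) occurs. By (12), it has probability at least $1-\beta$. □

### 5.2 Proof of Theorem 1

Take $\mathcal Z=\mathcal X$ and $\mathcal Z_\delta=\mathcal X\cap\mathcal X_\delta$, and let $M_m$ return $x_m^*$. By Assumption 1, $z_I$ is the unique best point of $C_I=\mathcal X\cap\bigcap_{i\in I}\mathcal X_{\delta_i}$ in a ranking that does not depend on the scenarios. In particular, the rule is permutation invariant.

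For $I\subseteq J$ we have $C_J\subseteq C_I$, so $z_I=z_J$ exactly when $z_I\in C_J$. This is (7). Assumption 2 is Assumption 4, and so Theorem 2 gives (2).

The statement lists only $k\le d$ because, under Assumption 1, problem (1) has at most $d$ support constraints [4]. □

### 5.3 Proof of Theorem 3

Attach to the scenarios labels $u_1,u_2,\dots$ that are uniform on $[0,1]$ and independent of each other and of the scenarios. This is a standard way of breaking ties; see for example [7]. Among the sets $I\subseteq[m]$ with $z_I=z_m^*$, let $R_m$ minimize first $|I|$ and then $\sum_{i\in I}u_i$. It is almost surely unique, and $|R_m|=\sigma_m$. In this proof, $Y_m=(\sigma_m,T_m)$.

Fix $m<N$ and let $A=\{R_N\subseteq[m]\}$. On $A$, Assumption 5 gives $z_m^*=z_N^*$, and then $z_m^*\in\mathcal Z_{\delta_j}$ for $m<j\le N$. Also $R_m=R_N$ on $A$, because the candidates for $R_m$ are all candidates for $R_N$ and include $R_N$.

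So (11) holds for this $A$, with $n=N$, with $\sigma_N$ in place of $s_N^*$, and with its first equality weakened to "$\ge$". For the last equality, permute the pairs $(\delta_i,u_i)$. The choice of $g$ in Lemma 2 then gives

$$
\mathbb E\big[p_m(Y_N)h(Y_N)\big]\le\mathbb E\big[p_N(Y_m)h(Y_m)\big].
$$

This is the direction needed in (12). With $q=\frac1N\sum_{i=0}^{N-1}p_i$, we conclude that $\Pr\{p_N(Y_N)<\beta q(Y_N)\}\le\beta$.

For $k<N$, the ratio $q/p_N$ decreases strictly on $(0,1]$ from $\infty$ to a value at most 1, and $p_N=0<\beta q$ at $t=0$. Hence (9) has a unique solution $t(k)$ in $(0,1)$, and $p_N<\beta q$ on $[0,t(k))$. For $k=N$ this interval is empty. Therefore $\Pr\{T_N<t(\sigma_N)\}\le\beta$, as claimed. □

## 6 Conclusions

For consistent and non-degenerate rules, the two-sided theorem of Garatti and Campi follows from the symmetry (4) between two sample sizes. The proof also explains the form of Eq. (5): each term in its sums compares $N$ with another sample size. Smaller sizes give the upper bound on the risk, and larger sizes give the lower bound.

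Non-degeneracy is used only in Lemma 1. Without it, and with complexity measured by a smallest subsample that reproduces the decision, the comparison with smaller sizes survives as an inequality and gives the one-sided bound.
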